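\documentclass[12pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem*{theor}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}

\title{\bf The Koml\'os--Major--Tusn\'ady Rate\\ in the Schatte Model under Cram\'er's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Consider a random walk $S_k=X_1+\dots+X_k$ with independent, identically distributed real steps. Fix $x\ne0$ and write $F_n$ for the empirical distribution function of the fractional parts $\{S_1x\},\dots,\{S_nx\}$. For $0\le s\le1$ let $f_s$ be the function of period $1$ which equals $\one_{[0,s]}-s$ on $[0,1)$. Let $U$ be uniform on $[0,1)$ and independent of the walk.

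\begin{theor}
Suppose that for some $0<\rho<1$
\begin{equation}\label{cramer}
\bigl|\E e^{2\pi ihxX_1}\bigr|\le\rho\qquad\text{for all integers }h\ne0,
\end{equation}
and put
\[
\Gamma(s,t)=\min(s,t)-st+\sum_{k=1}^\infty\E f_s(U)f_t(U+S_kx)+\sum_{k=1}^\infty\E f_t(U)f_s(U+S_kx).
\]
There are constants $C,c>0$, depending only on $\rho$, with the following properties.

{\rm(i)} An enlargement of the probability space carries continuous mean zero Gaussian processes $K_n$, each with covariance $\Gamma$, such that for all $n\ge2$ and $y\ge0$
\begin{equation}\label{kmt}
\PP\Bigl\{\sup_{0\le s\le1}\bigl|\sqrt n(F_n(s)-s)-K_n(s)\bigr|>\frac{C\log n+y}{\sqrt n}\Bigr\}\le Ce^{-cy}.
\end{equation}
In particular,
\begin{equation}\label{as}
\sup_{0\le s\le1}\bigl|\sqrt n(F_n(s)-s)-K_n(s)\bigr|=O\Bigl(\frac{\log n}{\sqrt n}\Bigr)\qquad\text{a.s.}
\end{equation}

{\rm(ii)} For any separable mean zero Gaussian processes $K_n$ defined on the same space as the walk, whatever their covariances,
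\[
\limsup_{n\to\infty}\PP\Bigl\{\sup_{0\le s\le1}\bigl|\sqrt n(F_n(s)-s)-K_n(s)\bigr|\le\frac{c\log n}{\sqrt n}\Bigr\}\le\frac12 .
\]
Thus there is no walk satisfying \eqref{cramer} for which $O$ can be replaced by $o$ in \eqref{as}.
\end{theor}

\bigskip
Raseta \cite{Ras} obtained the rate $n^{-\gamma}$, $\gamma<1/16$, for bounded $X_1$ with a bounded density, with covariances that only converge to $\Gamma$. Condition \eqref{cramer} requires neither moments nor a density. It holds for every $x\neq0$ under Cram\'er's condition $\limsup_{|t|\to\infty}|\E e^{itX_1}|<1$, and hence whenever the law of $X_1$ has an absolutely continuous component. Berkes and Borda \cite{BB} proved the functional central limit theorem under a weaker hypothesis, without a rate.

The best earlier rate we know of is $n^{-1/6}$ times a power of $\log n$. It is due to Dedecker, Merlev\`ede and Rio \cite{DMR2} (see also \cite{DMR1}) and concerns stationary absolutely regular sequences, which include the stationary walk when $X_1$ has a density. These authors construct a Kiefer process, whereas here, as in \cite{Ras}, nothing is asserted about the joint law of the $K_n$. For a single bounded function of a Harris recurrent geometrically ergodic chain, a logarithmic error was obtained by Merlev\`ede and Rio \cite{MR}. When $\{xX_1\}$ is uniform the sample is independent, and \eqref{kmt} is the inequality of Koml\'os, Major and Tusn\'ady \cite{KMT}.

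The proof has two main steps. Lemma \ref{exchange} exchanges the empirical process for a Gaussian one when an independent Brownian bridge of comparable size is added to both. Lemma \ref{extract} finds such a bridge inside the empirical process itself. Several ideas are borrowed. The dyadic decomposition comes from \cite{KMT}, and we arrange it as in Bony's paraproduct. Smoothing by a part of the sum which is already Gaussian goes back to Lindeberg and, for strong approximation, to Sakhanenko \cite{Sak}. Chatterjee \cite{Cha} brought Stein kernels into strong approximation, and transport along a Gaussian interpolation is estimated in \cite{LNP,Bon,Fat}. The passage to a single coupling at the end of the proof of (i) has a one-dimensional relative in Bobkov \cite{Bob}.

\bigskip
Replacing $X_k$ by $xX_k$, we take $x=1$. Unless stated otherwise, $C$ and $c$ are positive constants which depend only on $\rho$ and may change from line to line. We identify $[0,1)$ with $\mathbb R/\mathbb Z$ and write $\la f,g\ra=\int_0^1fg$, without complex conjugation. Let $(Y_k)_{k\in\mathbb Z}$ be the stationary walk on the circle, so that $Y_0$ is uniform and independent of the steps, and put
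\[
W_k(s)=\sum_{i=1}^kf_s(Y_i),\qquad Pg(y)=\E g(y+X_1).
\]
The operator $P$ is diagonal in the trigonometric basis, so its norm on the mean zero functions of $L^2$ is at most $\rho$. Its adjoint $P^*$ belongs to the reversed walk and obeys the same estimates. For bounded mean zero functions define the symmetric forms
\[
\Sigma(f,g)=\sum_{k\in\mathbb Z}\E f(Y_0)g(Y_k),\qquad
\mathcal T(f,g,h)=\sum_{k,l\in\mathbb Z}\E f(Y_0)g(Y_k)h(Y_l).
\]
Both series converge absolutely, the second because
\begin{equation}\label{triple}
\E f(Y_{-k})g(Y_0)h(Y_l)=\int_0^1(P^{*k}f)\,g\,(P^lh)\qquad(k,l\ge0).
\end{equation}
If $\varphi_h=\E e^{2\pi ihX_1}$, then $\Sigma$ has Fourier multiplier $(1-|\varphi_h|^2)/|1-\varphi_h|^2$. Hence for real $f$
\begin{equation}\label{sigma}
\frac{1-\rho}{1+\rho}\|f\|_2^2\le\Sigma(f,f)\le\frac{1+\rho}{1-\rho}\|f\|_2^2 .
\end{equation}
We have $\Gamma(s,t)=\Sigma(f_s,f_t)$. Let $K$ be a continuous mean zero Gaussian process with this covariance, and let $B$ be a Brownian bridge.

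The intervals $[i2^{-j},(i+1)2^{-j})$ are the \emph{cells of level $j$}. Let $Q_j$ be the operator of averaging over these cells, let $\Delta_j=Q_j-Q_{j-1}$, and let $V_j$ be the Euclidean space of real mean zero functions which are constant on them. Note that $|\Delta_jf_s|\le\one_I$ for a single cell $I$ of level $j-1$.

\begin{lemma}\label{mix}
{\rm(a)} If $g$ is constant on the cells of level $j$, then
\[
\sup|P^kg|\le C(1+\rho^k2^{j/2})\|g\|_2 .
\]

{\rm(b)} For every arc $I$ we have $|\PP\{\{S_k\}\in I\}-|I||\le2\rho^{2k/3}$.

{\rm(c)} If $g\in V_j$, then $\sum_{k\ge0}\sup|P^kg|\le C2^{j/2}\|g\|_2$.
\end{lemma}

\begin{proof}
For $0<h\le1$ put $g^*(y)=\sup_{0\le u\le h}|g(y-u)|$. Then
\[
|P^kg(y)|\le\frac1h\int_0^hP^kg^*(y+u)\,du\le\int_0^1g^*+\rho^kh^{-1/2}\|g^*\|_2 .
\]
Taking $h=2^{-j}$ gives (a). Taking $h=\rho^{2k/3}$ and $g=\one_I$ or $g=1-\one_I$ gives (b). For $g\in V_j$, part (b) yields $|P^kg|\le2^{j+1}\rho^{2k/3}\|g\|_2$. Use this for $k>Cj$, and (a) for $k\le Cj$, to get (c).
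\end{proof}

Part (b) allows us to use Schatte's decoupling, in the form given in \cite[Lemmas 2 and 5]{BB}. Take disjoint blocks of consecutive indices, each preceded by a gap of $\lceil C\log n\rceil$ indices. By the randomized quantile transform, the increment of the walk over a gap is, modulo $1$, within $1/n$ of a uniform variable. Replace the increment over the gap preceding a block by this variable. The starting point of the block then becomes uniform and independent of the past. Consequently
\begin{equation}\label{schatte}
\begin{gathered}
\text{after rotating each block of points by at most $1/n$,}\\
\text{the blocks are independent stationary walks.}
\end{gathered}
\end{equation}

For a bounded complex mean zero function $\lambda$ put
\[
L_\lambda g=P(e^\lambda g),\qquad\omega_k(\lambda)=\sum_{|i|\le k}\lambda(Y_i).
\]
The next lemma is an instance of Nagaev's spectral method.

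\begin{lemma}\label{spectral}
There are $\eps_0>0$ and $\vartheta<1$, depending only on $\rho$, and a holomorphic function $\psi$ on the ball $\|\lambda\|_\infty<\eps_0$, such that on this ball
\begin{equation}\label{gap}
|\psi(\lambda)|\le C\|\lambda\|_2^2,\qquad
\bigl\|e^{-k\psi(\lambda)}L_\lambda^k-\Pi_\lambda\bigr\|_{L^2\to L^2}\le C\vartheta^k .
\end{equation}
Here $\Pi_\lambda$ is a projection of rank one, within distance $1/2$ of $\Pi_0g=\int g$. For $k\ge C$ and bounded mean zero $g$,
\begin{equation}\label{ratio}
\Bigl|D\psi(\lambda)[g]-\frac{\E g(Y_0)e^{\omega_k(\lambda)}}{\E e^{\omega_k(\lambda)}}\Bigr|\le C\vartheta^k\|g\|_\infty .
\end{equation}
The Taylor series of $\psi$ begins with $\frac12\Sigma(\lambda,\lambda)+\frac16\mathcal T(\lambda,\lambda,\lambda)$.
\end{lemma}

\begin{proof}
The resolvent of $P$ is bounded by $C$ on the circles $|z-1|=(1-\rho)/3$ and $|z|=(1+2\rho)/3$, and $\|L_\lambda-P\|\le2\|\lambda\|_\infty$. For small $\eps_0$, integration of the resolvent of $L_\lambda$ over these circles gives a simple holomorphic eigenvalue $e^{\psi(\lambda)}$ with $\psi(0)=0$, its projection $\Pi_\lambda$, and the second bound in \eqref{gap}.

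Let $r$ be the eigenfunction with $\int r=1$. Then
\[
e^\psi(r-1)=(P-\Pi_0)(r-1)+(P-\Pi_0)\bigl((e^\lambda-1)r\bigr),
\]
so $(|e^\psi|-\rho-2\eps_0)\|r-1\|_2\le2\|\lambda\|_2$. The first bound in \eqref{gap} now follows from $e^\psi-1=\int(e^\lambda-1-\lambda)+\int(e^\lambda-1)(r-1)$.

With $\dot Lh=P(ge^\lambda h)$, the fraction in \eqref{ratio} equals $\int L_\lambda^k\dot LL_\lambda^k1\big/\int L_\lambda^{2k+1}1$. Since $\Pi_\lambda\dot L\Pi_\lambda=e^\psi D\psi(\lambda)[g]\,\Pi_\lambda$ and $|\int\Pi_\lambda1|\ge1/2$, \eqref{ratio} follows from \eqref{gap}. Finally replace $\lambda$ by $z\lambda$ in \eqref{ratio}, let $k\to\infty$, and compare the coefficients of $z$ and $z^2$.
\end{proof}

For real $\lambda$, \eqref{gap} gives $\E\exp\sum_{i=1}^k\lambda(Y_i)\le C\exp(Ck\|\lambda\|_2^2)$. Taking $\lambda=\pm c(\one_I-|I|)$ we obtain, for every arc $I$,
\begin{equation}\label{count}
\PP\Bigl\{\Bigl|\sum_{i=1}^k\one_I(Y_i)-k|I|\Bigr|>\frac{k|I|}2\Bigr\}\le Ce^{-ck|I|}.
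\end{equation}
By \eqref{sigma} and the usual chaining bound, both $Z=K$ and $Z=B$ satisfy
\begin{equation}\label{osc}
\PP\Bigl\{\sup_{|s-t|\le h}|Z(s)-Z(t)|>C\sqrt{hp}\Bigr\}\le e^{-p}\qquad(n\ge2,\ h\ge1/n,\ p\ge\log n).
\end{equation}

Fix $n\ge2$ and a number $p$ with
\begin{equation}\label{range}
\log n\le p\le c_*n,
\end{equation}
where $c_*$ is a small constant depending on $\rho$, chosen after all the others. In particular $n$ is large. Call an event \emph{likely} if its complement has probability at most $Ce^{-p}$. Write $\|\xi\|_*=\sup_s|\xi(s)|$ for a process $\xi$ on $[0,1]$. We write $\xi\approx\eta$ if the laws of $\xi$ and $\eta$ have a coupling in which $\|\xi-\eta\|_*\le Cp$ is likely. By gluing couplings, this relation is transitive, with a change of constants. It is preserved when the same independent process is added to both sides.

We identify $w\in V_J$ with the piecewise linear path $s\mapsto\la w,f_s\ra=\int_0^sw$. Thus $\|w\|_*$ is the maximum of $|\la w,f_s\ra|$ over the grid $s=i2^{-J}$. Let $d_y\in V_J$ be defined by $\la d_y,\lambda\ra=\lambda(y)$ for $\lambda\in V_J$. The linear interpolations of $W_k$, $\sqrt kK$ and $\sqrt mB$ on this grid are, respectively, $\sum_{i=1}^kd_{Y_i}$ and Gaussian vectors in $V_J$ with covariances $k\Sigma$ and $m\,\Id$. If $k,m\le n$ and $cn/p\le2^J\le n$, then by \eqref{count} and \eqref{osc} each of the three processes is $\approx$ its interpolation.

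Two algebraic devices will be used in both main steps. First, let $H$ be a polynomial on the complexification of $V_J$ with $H(0)=0$. Define a vector field $v_H$ by
\begin{equation}\label{field}
\la v_H(\lambda),g\ra=\sum_{j=1}^J\int_0^1DH(Q_{j-1}\lambda+t\Delta_j\lambda)[\Delta_jg]\,dt .
\end{equation}
For $g=\lambda$ the sum telescopes, so $H(\lambda)=\la v_H(\lambda),\lambda\ra$.

Second, let $\gamma,\gamma'$ be independent standard Gaussian vectors in $V_J$, and for $m>0$ put
\begin{equation}\label{zeta}
G=\sqrt m\,\gamma,\qquad\zeta=(\gamma+i\gamma')/\sqrt m .
\end{equation}
For $w,a\in V_J$, a polynomial $q$ and a bounded Lipschitz function $\phi$ we have
\begin{equation}\label{shift}
\E\,q(\zeta)\phi(w+a+G)=\E\,q(\zeta)e^{\la\zeta,a\ra}\phi(w+G).
\end{equation}
Indeed, if $q(\zeta)$ is replaced by $e^{\la\zeta,b\ra}$, both sides equal $\E\phi(w+a+b+G)$ by the Cameron--Martin formula, and we may differentiate in $b$. Differentiating \eqref{shift} in $a$ shows that a factor $\la\zeta,a\ra$ may be traded for the derivative of $\phi$ in the direction $a$. Hence
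\begin{equation}\label{parts}
\E\,H(\zeta)\phi(w+G)=\E\,\la v_H(\zeta),\nabla\phi(w+G)\ra .
\end{equation}
For $\phi\in C_c^\infty$ both sides also equal $\E\,(H(\nabla)\phi)(w+G)$.

\begin{lemma}\label{cubic}
Let $H(\lambda)=\mathcal S(\lambda,\lambda,\lambda)$, where $\mathcal S$ is a real symmetric trilinear form on $V_J$. Let $\mathcal H_k$ be an orthonormal basis of $\Delta_kV_J$, and suppose that
\begin{equation}\label{hyp}
\sum_{\chi\in\mathcal H_k}\|\mathcal S(g,\chi,\cdot)\|_2^2\le b^22^k\|g\|_2^2\qquad(g\in V_J,\ 1\le k\le J).
\end{equation}
Then $\la v_H(\lambda),f_s\ra=\la M_s\lambda,\lambda\ra$, where $M_s$ is real and symmetric, has operator norm at most $Cb$, and has Hilbert--Schmidt norm $\|M_s\|_{\HS}\le Cb\sqrt J$. For $|\theta|\le c/b$,
\[
\E\exp\bigl(\theta\re\la v_H(\gamma+i\gamma'),f_s\ra\bigr)\le\exp\bigl(4\theta^2\|M_s\|_{\HS}^2\bigr).
\]
\end{lemma}

\begin{proof}
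For $k\le l$, the block of $M_s$ between levels $k$ and $l$ is a sum over $j\ge l$ of the forms $\mathcal S(\Delta_jf_s,\cdot,\cdot)$, with coefficients in $[0,3]$. By \eqref{hyp} its Hilbert--Schmidt norm is at most
\[
Cb2^{k/2}\sum_{j\ge l}2^{-j/2}\le Cb2^{-(l-k)/2}.
\]
Schur's test and summation of the squares give the two norm bounds. The real part in the last assertion is $\la M_s\gamma,\gamma\ra-\la M_s\gamma',\gamma'\ra$. The expectation therefore equals $\prod_i(1-4\theta^2\mu_i^2)^{-1/2}$, where the $\mu_i$ are the eigenvalues of $M_s$. Now use $(1-u)^{-1/2}\le e^u$ for $0\le u\le1/2$.
\end{proof}

In the next two lemmas $\delta n\le m\le n$, where $\delta>0$ is any fixed constant depending only on $\rho$. Given large constants $C_1,C_2$, define $\ell$ and $J$ by
\[
\ell=\lceil C_1p\rceil,\qquad C_2p\le m2^{-J}<2C_2p,
\]
and let $\zeta$ be as in \eqref{zeta}. Expand
\[
\Theta(\lambda)=\exp\bigl(\psi(\lambda)-\tfrac12\Sigma(\lambda,\lambda)\bigr)-1=\sum_{r\ge3}H_r(\lambda)
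\]
into homogeneous polynomials, and put
\[
H=\sum_{r=3}^\ell H_r,\qquad R_\lambda=L_\lambda^{\ell+1}1-(1+H(\lambda))e^{\Sigma(\lambda,\lambda)/2}L_\lambda^\ell1 .
\]

\begin{lemma}\label{speed}
The constants $C_1,C_2$ can be chosen, depending only on $\rho$, so that
\[
\E\bigl(\|\re v_H(\zeta)\|_*-Cp/n\bigr)_+\le Ce^{-2p},\qquad\E\|R_\zeta\|_2\le Ce^{-2p}.
\]
\end{lemma}

\begin{proof}
The constants $C,c$ below do not depend on $C_1,C_2$. Note that $2^J\le n\le e^p$.

We begin with $H_3=\mathcal T/6$. Split the series for $\mathcal T$ according to the order of the three times and use \eqref{triple}. This writes $\mathcal T(f,g,h)$ as a finite sum of integrals $\int(A_1f)(A_2g)(A_3h)$, where each $A_i$ is $\Id$, $\sum_{k\ge1}P^k$ or $\sum_{k\ge1}P^{*k}$. These operators are bounded on the mean zero functions of $L^2$, and Lemma \ref{mix}(c) gives $\sum_{\chi\in\mathcal H_k}|A_2\chi(y)|^2\le C2^k$ for every $y$. Thus \eqref{hyp} holds with $b=C$. By Lemma \ref{cubic} and a union bound over the grid,
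\begin{equation}\label{third}
\PP\{\|\re v_{H_3}(\zeta)\|_*>Cp/m\}\le Ce^{-3p}.
\end{equation}

For the higher terms we need a norm adapted to the walk. Fix $1\le j\le J$, and take $k=\lceil Cj\rceil$ so large that \eqref{ratio} applies and $\vartheta^k\le2^{-j}$. For a cell $I$ of level $j-1$ introduce the Orlicz norm
\[
\|\xi\|_I=\inf\bigl\{a>0:\ \E(e^{|\xi|/a}\mid Y_0\in I)\le2\bigr\}.
\]
On the complexification of $V_j$ put
\[
[\lambda]_j=\max\Bigl(\|\lambda\|_\infty,\ \max_I\|\omega_k(\lambda)\|_I\Bigr).
\]
Let $g\ge0$ be constant on the cells of level $j$. By Lemma \ref{mix}(a), the sum $\sum_{i=0}^{2k}g(y+S_i)$ has mean at most $a=C2^{j/2}\|g\|_2$ for every $y$. By the Markov property its $r$-th moment is at most $r!\,a^r$ (Khasminskii's lemma). The same holds for the reversed walk. This has two consequences. First,
\begin{equation}\label{lip}
\|\omega_k(\lambda)\|_I\le C2^{j/2}\|\lambda\|_2\qquad(\lambda\in V_j).
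\end{equation}
Second, let $\nu_i$ be the number of $r\in\{0,\dots,2k\}$ for which $Y_{i+r}$ is at distance less than $2^{-j}$ from $Y_i$. This number depends only on the steps. Taking for $g$ the indicator of the two cells adjacent to $0$, we get $\|\nu_i\|_I\le C$.

Given the walk, $\omega_k(Q_j\gamma)$ is normal with variance $\sigma^2\le2^{j+1}\sum_{|i|\le k}\nu_i$, so $\|\sigma^2\|_I\le Cj2^j$. For $a=C\sqrt{j2^j}$ the mean of $\exp(|\omega_k(Q_j\gamma)|/a)$, taken over $\gamma$ and over the walk given $Y_0\in I$, is therefore at most $4$. By the inequalities of Markov and Jensen, the function $\gamma\mapsto\|\omega_k(Q_j\gamma)\|_I$ has median at most $3a$. By \eqref{lip} it is Lipschitz with constant $C2^{j/2}$. The same is true with $\Delta_j$ in place of $Q_j$. Also, the values of $Q_j\gamma$ and $\Delta_j\gamma$ have variance at most $2^j$. Gaussian concentration and a union bound over all cells show that, outside an event of probability $Ce^{-3p}$,
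\begin{equation}\label{good}
[Q_{j-1}\zeta+t\Delta_j\zeta]_j\le\beta_j:=C\sqrt{p2^j/m}\qquad(1\le j\le J,\ 0\le t\le1).
\end{equation}

Let $g=\Delta_jf_s$ and $[\lambda]_j\le c_0$, with $c_0$ a small constant. Then
\[
|\E g(Y_0)e^{\omega_k(\lambda)}|\le2\cdot2^{1-j},\qquad|\E e^{\omega_k(\lambda)}-1|\le2^{c_0}-1\le1/2,
\]
so \eqref{ratio} gives $|D\psi(\lambda)[g]|\le C2^{-j}$. Cauchy's estimate for $z\mapsto D\psi(z\lambda)[g]$ gives the same bound for $\Sigma(\lambda,g)$, and hence it holds for $D\Theta(\lambda)[g]$. A second use of Cauchy's estimate yields, for all $\lambda$ in the complexification of $V_j$,
\[
|DH_r(\lambda)[\Delta_jf_s]|\le C2^{-j}([\lambda]_j/c_0)^{r-1}.
\]
For large $C_2$ we have $\beta_J\le c_0/2$. On the event \eqref{good} it follows that
\begin{equation}\label{higher}
\|v_{H-H_3}(\zeta)\|_*\le C\sum_{j\le J}2^{-j}\beta_j^3\le\frac{Cp}m\sum_{j\le J}\beta_j\le\frac{Cp}m .
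\end{equation}

It remains to treat the exceptional events and $R_\zeta$. Put $u=\|\zeta\|_\infty$. Since $\Theta$ is bounded on the ball of radius $\eps_0$,
\[
|H_r(\lambda)|\le C(\|\lambda\|_\infty/\eps_0)^r,\qquad|DH_r(\lambda)[g]|\le C(2\|\lambda\|_\infty/\eps_0)^{r-1}\|g\|_\infty .
\]
Suppose that $u\le\eps_1$, where $\eps_1\le\eps_0/4$ is a small constant. Then $\|v_H(\zeta)\|_*\le CJ$. Moreover,
\[
R_\zeta=\bigl(L_\zeta^{\ell+1}1-e^{\psi(\zeta)}L_\zeta^\ell1\bigr)+(\Theta-H)(\zeta)\,e^{\Sigma(\zeta,\zeta)/2}L_\zeta^\ell1,
\]
so \eqref{gap} gives $\|R_\zeta\|_2\le Ce^{C\eps_1\ell}(\vartheta^\ell+2^{-\ell})\le Ce^{-c\ell}$. Choose $C_1$ so that this is at most $Ce^{-2p}$.

If $u>\eps_1$, both $\|v_H(\zeta)\|_*$ and $\|R_\zeta\|_2$ are at most $\exp(C\ell(1+u)+Cu^2)\le\exp(C\ell u^2)$. On the other hand,
\begin{equation}\label{tail}
\PP\{u>t\}\le2^J\exp(-t^2m2^{-J-1})\le\exp(p-C_2pt^2/2).
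\end{equation}
If $C_2$ is large compared with $C_1$, the event $u>\eps_1$ thus contributes at most $Ce^{-2p}$ to either expectation. Together with \eqref{third}, \eqref{higher} and $Je^{-3p}\le Ce^{-2p}$, this proves the lemma.
\end{proof}

\begin{lemma}\label{exchange}
Let $n/3\le n'\le n$ and $\delta n\le m\le n$. Then, with independent summands on each side,
\[
W_{n'}+\sqrt mB\approx\sqrt{n'}K+\sqrt mB .
\]
\end{lemma}

\begin{proof}
It is enough to compare the interpolations. Let $Z_k$ be a Gaussian random walk in $V_J$ whose steps have covariance $\Sigma$. Take $(Y_k)$, $(Z_k)$, $\gamma$, $\gamma'$ independent, and put
\[
\xi_k=\sum_{i=1}^kd_{Y_i}+Z_{n'-k}+G .
\]
We must show that $\xi_0\approx\xi_{n'}$. Since $\ell\le Cp$, \eqref{osc} gives $\xi_0\approx\xi_\ell$.

Let $\ell\le k<n'$, let $\phi:V_J\to[0,1]$ be Lipschitz, and put $\xi'=\sum_{i=1}^{k-\ell}d_{Y_i}+Z_{n'-k-1}+G$. Apply \eqref{shift} conditionally on the two walks, once with $a=\xi_{k+1}-\xi'$ and once with $a=\xi_k-\xi'$, and then average over $a$. Fubini's theorem applies by \eqref{tail}, and the Markov property gives
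\begin{align*}
\E\phi(\xi_{k+1})&=\E\,\phi(\xi')\,L_\zeta^{\ell+1}1(Y_{k-\ell}),\\
\E(1+H(\zeta))\phi(\xi_k)&=\E\,\phi(\xi')\,(1+H(\zeta))e^{\Sigma(\zeta,\zeta)/2}L_\zeta^\ell1(Y_{k-\ell}).
\end{align*}
As $Y_{k-\ell}$ is uniform and independent of $\zeta$, the right sides differ by at most $\E\|R_\zeta\|_2$. By \eqref{parts} and Lemma \ref{speed},
\begin{equation}\label{step}
\E\phi(\xi_{k+1})\ge\E\phi(\xi_k)+\E\la\re v_H(\zeta),\nabla\phi(\xi_k)\ra-Ce^{-2p}.
\end{equation}

Let $r=Cp\ge p$, where $Cp/n$ is the threshold in Lemma \ref{speed}. Let $A\subset V_J$ be closed and nonempty, and let $d(w)$ be the distance from $w$ to $A$ in the norm $\|\cdot\|_*$. Put
\[
\Lambda(t)=\frac1{1+e^{-t}},\qquad\phi_k(w)=\Lambda\bigl(r+2kr/n-d(w)\bigr).
\]
We have $|(\log\Lambda')'|\le1$, and $2r/n\le\log2$ by \eqref{range}. Hence
\[
\Lambda(t)-(r/n)\Lambda'(t)\ge\Lambda(t-2r/n).
\]
Also $|\la v,\nabla d\ra|\le\|v\|_*$ almost everywhere. So \eqref{step} with $\phi=\phi_{k+1}$ and the first bound of Lemma \ref{speed} give
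\[
\E\phi_{k+1}(\xi_{k+1})\ge\E\phi_k(\xi_k)-Ce^{-2p}.
\]
Summing over $k$ and using $n\le e^p$, we find
\[
\PP\{\xi_\ell\in A\}\le\PP\{d(\xi_{n'})\le4r\}+Ce^{-p}.
\]
This holds for every closed $A$. By Strassen's theorem \cite{Str} there is therefore a coupling with $\PP\{\|\xi_\ell-\xi_{n'}\|_*>4r\}\le Ce^{-p}$.
\end{proof}

Our next aim is to produce the bridge required by Lemma \ref{exchange}. An \emph{edge} in $V_j$ with endpoints $y,y'$ is the vector $u\in V_j$ satisfying $\la u,\lambda\ra=\lambda(y)-\lambda(y')$ for $\lambda\in V_j$. If $k\le j$, then $Q_ku$ is an edge in $V_k$ and $\|Q_ku\|_2^2\le2^{k+1}$. Families of edges are finite, and the $\eps_e$ denote independent symmetric signs.

\begin{lemma}\label{stage}
Let $2^j\le m$, and let $u_e$ be edges in $V_j$ with $\sum_eu_e\otimes u_e\le\kappa m\,\Id$. Let $G\sim N(0,m\,\Id)$ in $V_j$ be independent of the signs. Then $G+\sum_e\eps_eu_e$ can be coupled with $Z\sim N(0,m\,\Id+\sum_eu_e\otimes u_e)$ so that their difference $R$ satisfies
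\[
\E\exp(c|\la R,f_s\ra|)\le4\qquad(0\le s\le1).
\]
In this lemma and its proof the constants depend only on $\kappa$.
\end{lemma}

\begin{proof}
Let $G_0,G_1$ be mean zero Gaussian vectors with covariances $\frac m2\Id$ and $\frac m2\Id-\frac1{2\kappa}\sum u_e\otimes u_e$. Let the $g_e$ be standard normal, and take all these variables and the signs independent. For $0\le a\le1$ put
\[
\sigma_a^2=1+\frac1{2\kappa}-a^2,\qquad z_e=a\eps_e+\sigma_ag_e,\qquad\xi(a)=G_0+G_1+\sum_ez_eu_e .
\]
Then $\xi(1)$ and $\xi(0)$ have the two laws to be coupled. For a test function $\phi$ of one variable, integration by parts gives
\[
\frac d{da}\E\phi(z_e)=\E\bigl[\eps_e\phi'(z_e)-a\phi''(z_e)\bigr]=-\frac12\int_{-a}^at\,\E\phi'''(t+\sigma_ag_e)\,dt=\E\,\tau(z_e)\phi'''(z_e).
\]
Here, with $\varphi$ the density of $N(0,\sigma_a^2)$,
\[
\tau(z)=-\frac{\int_{-a}^at\varphi(z-t)\,dt}{\varphi(z-a)+\varphi(z+a)} .
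\]
The function $\tau$ is odd. Also $|\tau|\le e^\kappa$, because $\varphi(z-t)\le e^{a^2/(2\sigma_a^2)}\max_\pm\varphi(z\pm a)$ for $|t|\le a$.

Put $H(\lambda)=\sum_e\tau(z_e)\la u_e,\lambda\ra^3$, and form $\zeta$ from $G_0$ as in \eqref{zeta}, with $m/2$ in place of $m$. Applying \eqref{parts} conditionally on $G_1$ and the $z_e$, we get for $\phi\in C_c^\infty(V_j)$
\begin{equation}\label{cont}
\frac d{da}\E\phi(\xi(a))=\E\la w_a,\nabla\phi(\xi(a))\ra,\qquad w_a=\re v_H(\zeta).
\end{equation}

The trilinear form $\mathcal S$ of $H$ satisfies
\[
\sum_{\chi\in\mathcal H_k}\|\mathcal S(g,\chi,\cdot)\|_2^2\le Cm\sum_e\la u_e,g\ra^2\|\Delta_ku_e\|_2^2\le Cm^22^k\|g\|_2^2 .
\]
So Lemma \ref{cubic} applies, given the $z_e$, with $b=Cm$. Its Hilbert--Schmidt bound can be improved here. By linearity $M_s=\sum_e\tau(z_e)M_{s,e}$ with nonrandom $M_{s,e}$, and by \eqref{field}
\[
\|M_{s,e}\|_{\HS}\le3\sum_{k\le j}|\la u_e,\Delta_kf_s\ra|\,\|Q_ku_e\|_2^2 .
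\]
Minkowski's inequality gives
\[
\Bigl(\sum_e\|M_{s,e}\|_{\HS}^2\Bigr)^{1/2}\le C\sum_{k\le j}2^k\sqrt m\,\|\Delta_kf_s\|_2\le C\sqrt{m2^j}\le Cm .
\]
The $\tau(z_e)$ are independent, symmetric and bounded, so the Khintchine--Kahane inequality gives $\E\exp(c\|M_s\|_{\HS}^2/m^2)\le2$. Since $v_H(\zeta)=\frac2mv_H(\gamma+i\gamma')$, Lemma \ref{cubic} now yields
\begin{equation}\label{vel}
\E\exp(c|\la w_a,f_s\ra|)\le4 .
\end{equation}

By \eqref{cont}, the laws of $\xi(a)$ solve the continuity equation with the square integrable velocity field $\bar w_a(y)=\E(w_a\mid\xi(a)=y)$. The superposition principle \cite[Theorem 8.2.1]{AGS} states that there is then a random absolutely continuous curve $\eta(a)$ which has the same law as $\xi(a)$ for each $a$, and satisfies $\eta'(a)=\bar w_a(\eta(a))$ for almost every $a$. Take $R=\eta(1)-\eta(0)$, and apply Jensen's inequality and \eqref{vel}.
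\end{proof}

\begin{lemma}\label{graph}
Let $u_e$ be edges in $V_J$ with $\alpha_0n\,\Id\le\sum_eu_e\otimes u_e\le\beta_0n\,\Id$, where $\alpha_0>0$. There is $c_1\in(0,1)$ such that, for every integer $T$ with $2\le2^J\le2^T\le c_1n$,
\[
\sum_e\eps_eu_e\approx G+R,
\]
where $G\sim N(0,2^T\Id)$ in $V_J$ and $R$ is a random vector independent of $G$. The constants depend only on $\alpha_0$ and $\beta_0$.
\end{lemma}

\begin{proof}
Put $j_t=\min(t,J)$. We first select disjoint sets of edges $E_1,\dots,E_{T-1}$ such that, on $V_{j_t}$,
\begin{equation}\label{sparse}
50\cdot2^t\Id\le\sum_{e\in E_t}Q_{j_t}u_e\otimes Q_{j_t}u_e\le\kappa2^t\Id,\qquad\kappa=\kappa(\alpha_0,\beta_0).
\end{equation}
We use the theorem of Marcus, Spielman and Srivastava \cite[Corollary 1.5]{MSS}: if $\sum w_e\otimes w_e=\Id$ and $\|w_e\|^2\le h$ for all $e$, then the indices can be split into two classes, over each of which the sum has norm at most $(2^{-1/2}+h^{1/2})^2$. Consider a family of edges in $V_{j_t}$ with lower and upper spectral bounds $\alpha,\beta$, and suppose $h=2^{t+1}/\alpha\le1/100$. After normalization, the theorem gives a subfamily with bounds $\alpha(1-5\sqrt h)/2$ and $\beta(1+5\sqrt h)/2$. As in \cite{NOU}, we repeat this as long as $\alpha\ge200\cdot2^t$. The values of $h$ at least double at each step, so $\beta/\alpha$ grows in total by at most an absolute factor. If initially $\alpha\ge50\cdot2^t$, we end with $50\cdot2^t\le\alpha<200\cdot2^t$.

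Apply this for $t=T-1,T-2,\dots,1$ to the projections of the edges not yet used, with initial bounds $\alpha_0n/2$ and $\beta_0n$. These bounds are valid for small $c_1$, since the sets already removed contribute at most $\kappa2^T\Id\le(\alpha_0n/2)\Id$ on $V_{j_t}$. This gives \eqref{sparse}. We omit from $E_t$ the edges with $Q_{j_t}u_e=0$.

Put $D_t=\sum_{e\in E_t}\eps_eQ_{j_t}u_e$. For $t\ge J$ the projection changes nothing. Let $t<J$ and $e\in E_t$. Then $\la u_e-Q_tu_e,f_s\ra$ is at most $1$ in modulus, and it vanishes unless exactly one endpoint of $u_e$ lies in the cell $I$ of level $t$ containing $s$. The number of such edges is $\sum_{e\in E_t}\la u_e,\one_I\ra^2\le\kappa$. Hence
\begin{equation}\label{trunc}
\Bigl\|\sum_t\sum_{e\in E_t}\eps_eu_e-\sum_tD_t\Bigr\|_*\le\kappa J\le Cp .
\end{equation}

We now build Gaussian vectors $G_t\sim N(0,2^t\Id)$ in $V_{j_t}$. Every operation below uses new independent randomness. For $t\le J$ let $\eta_t\sim N(0,2^t\Id)$ in $\Delta_tV_J$, and for $t>J$ let $\eta_t=0$. Start with $G_1=\eta_1$. Given $G_t+D_t$, sample a Gaussian vector $Z_t$ from the conditional law in the coupling of Lemma \ref{stage}, and put $R_t=G_t+D_t-Z_t$. The covariance of $Z_t$ is at least $51\cdot2^t\Id$. We can therefore split it as $Z_t=G_t'+Z_t'$, with independent Gaussian summands and $G_t'\sim N(0,2^{t+1}\Id)$ in $V_{j_t}$. Put $G_{t+1}=G_t'+\eta_{t+1}$. By induction, $G_{t+1}$ is independent of $(Z_1',\dots,Z_t')$. Summation gives
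\begin{equation}\label{tele}
\sum_{t<T}D_t=G_T+\sum_{t<T}Z_t'+\sum_{t<T}R_t-\sum_{t\le J}\eta_t .
\end{equation}
The normal variable $\sum_t\la\eta_t,f_s\ra$ has variance $\sum_{t\le J}2^t\|\Delta_tf_s\|_2^2\le2J$. So it is likely that $\|\sum\eta_t\|_*\le Cp$.

The errors $R_t$ are dependent, and we control their sum by Nelson's hypercontractivity theorem \cite{Nel}. It states that if $(Z,G)$ is jointly Gaussian, and all correlations between linear functionals of $Z$ and of $G$ are at most $2^{-1/2}$, then
\[
\|\E(\Psi(G)\mid Z)\|_{L^3}\le\|\Psi(G)\|_{L^2}
\]
for every $\Psi$. For $(Z_t,G_{t+1})$ these correlations are at most $\sqrt{2/51}$. Fix $s$, let $6\theta$ be the constant $c$ of Lemma \ref{stage}, and put
\[
\Psi_t=\E\Bigl(\exp\Bigl(\theta\sum_{t\le i<T}|\la R_i,f_s\ra|\Bigr)\Bigm|G_t\Bigr),\qquad\Psi_T=1 .
\]
The errors after $R_t$ depend on the past only through $G_{t+1}$, and $G_{t+1}$ depends on it only through $Z_t$. By H\"older's inequality,
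\[
\|\Psi_t\|_{L^2}\le\bigl\|e^{\theta|\la R_t,f_s\ra|}\bigr\|_{L^6}\,\|\E(\Psi_{t+1}\mid Z_t)\|_{L^3}\le2\|\Psi_{t+1}\|_{L^2}.
\]
Thus $\E\exp(\theta\sum_t|\la R_t,f_s\ra|)\le2^T\le n$. By a union bound over the grid, $\|\sum R_t\|_*\le Cp$ is likely. In view of \eqref{trunc} and \eqref{tele}, the lemma holds with $G=G_T$ and with $R$ equal to $\sum Z_t'$ plus the unused terms $\eps_eu_e$.
\end{proof}

\begin{lemma}\label{extract}
Let $n/3\le n'\le n$. There are a number $m\in[cn,n]$ and a process $R$ independent of $B$ such that $W_{n'}\approx\sqrt mB+R$.
\end{lemma}

\begin{proof}
Interchanging two consecutive steps moves only one point of the walk, and this supplies the random signs. Let $X_i',X_i''$ be copies of $X_1$, let $U_i$ be uniform on $[0,1)$, and let $\eps_i$ be signs, all independent of each other and of $Y_0$. Take the steps numbered $2i-1$ and $2i$ to be $X_i',X_i''$ if $\eps_i=1$, and $X_i'',X_i'$ otherwise. The points $Y_{2i}$ do not depend on the signs. The part of $f_s(Y_{2i-1})$ which depends on them is
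\begin{equation}\label{swap}
\frac{\eps_i}2\bigl(f_s(Y_{2i-2}+X_i')-f_s(Y_{2i-2}+X_i'')\bigr).
\end{equation}

Choose $N=2^J$ with $C_3p\le n/N<2C_3p$, where $C_3$ is large. Put $k=\lfloor n'/2\rfloor$ and $q=\lfloor k/(2N)\rfloor$, so that $n/20\le qN\le n/4$. For each cell $I$ of level $J$, select the first $q$ indices $i\ge1$ with $Y_{2i-2}\in I$. By \eqref{count} for the walk $(Y_{2i})$, these indices exist almost surely, and it is likely that they are all at most $k$.

Whether $i$ is selected, and for which cell and with which rank, is decided before the triple $(U_i,X_i',X_i'')$ is seen. Therefore the selected triples, labelled by cell and rank, are independent and have their original law. To see this, attach to each label a bounded test function of mean $1$. The product of these functions over the triples selected up to time $i$ is a bounded martingale, so the full product has mean $1$.

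For a selected $i$, let $y_i$ be the left endpoint of its cell plus $U_i/N$. Let $u_i\in V_J$ be the edge with endpoints $y_i+X_i'$ and $y_i+X_i''$. These edges are independent, and for $g\in V_J$
\[
\E\sum_i\la u_i,g\ra^2=qN\,\E\bigl(g(Y_0+X_1')-g(Y_0+X_1'')\bigr)^2=2qN\bigl(\|g\|_2^2-\|Pg\|_2^2\bigr).
\]
We use the matrix Chernoff inequality \cite[Theorem 1.1]{Tro}. Suppose that a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $b$, has mean between $\alpha\,\Id$ and $\beta\,\Id$. Then the sum lies between $\frac\alpha2\Id$ and $2\beta\,\Id$ outside an event of probability $2de^{-\alpha/(8b)}$. Here $b=2N$ and $d<N$. So for large $C_3$ it is likely that
\[
\frac{1-\rho^2}{20}\,n\,\Id\le\sum_iu_i\otimes u_i\le n\,\Id .
\]
The expected number of endpoints in any cell is $2q$. By the scalar Chernoff inequality, it is also likely that no cell contains more than $4q$ of them.

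Condition on all variables other than the signs, and suppose that these three likely events occur. For a selected $i$, the expression \eqref{swap} equals $\frac12\eps_i\la u_i,f_s\ra$ unless an endpoint of $u_i$ is within $2/N$ of $0$ or of $s$. Hence
\[
\Bigl\|W_{n'}-R_0-\frac12\sum_i\eps_iu_i\Bigr\|_*\le Cq\le Cp,
\]
where $R_0$ does not involve the selected signs. Apply Lemma \ref{graph} to the sum, with the largest $T$ satisfying $2^T\le c_1n$. For large $C_3$ we have $T\ge J$. There are only finitely many possible families $(u_i)$, so this can be done measurably.

The conditional law of the resulting vector $G$ is always $N(0,2^T\Id)$, and $G$ is conditionally independent of the remaining summand, in which we include $R_0$. If one of the three events fails, take a new vector $G$ with this law and the remainder $0$. Then $G$ is unconditionally independent of the remainder. Finally, $G/2$ has the law of the interpolation of $\sqrt mB$ with $m=2^{T-2}$.
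\end{proof}

We can now prove part (i) of the Theorem. Put $\xi(s)=n(F_n(s)-s)$, $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Apply \eqref{schatte} to two blocks of lengths $n_1$ and $n_2$, placed one after the other with their gaps. Their union differs from $\{1,\dots,n\}$ in at most $Cp$ indices. By \eqref{count}, it is likely that the rotations change no count by more than $Cp$. Thus $\xi\approx W+W'$, where $W,W'$ are independent copies of $W_{n_1},W_{n_2}$.

Now apply Lemma \ref{extract} to $W$, then Lemma \ref{exchange} to $W'$, and then Lemma \ref{extract} in the reverse direction. With independent summands throughout,
\[
W+W'\approx R+\sqrt mB+W'\approx R+\sqrt mB+\sqrt{n_2}K\approx W+\sqrt{n_2}K .
\]
By \eqref{sigma}, $\sqrt{n_2}K$ is in law the sum of $\sqrt{m'}B$ and an independent continuous Gaussian process, where $m'=n_2(1-\rho)/(1+\rho)$. So Lemma \ref{exchange} also applies to $W$, and $\xi\approx\sqrt nK$. We have shown that for every $p$ in the range \eqref{range} there is a coupling with
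\begin{equation}\label{eachp}
\PP\{\|\xi-\sqrt nK\|_*>Cp\}\le Ce^{-p}.
\end{equation}
For $p\ge\max(\log n,c_*n)$ any coupling has this property, by $\|\xi\|_*\le n$ and \eqref{osc}. Thus \eqref{eachp} is available for all $n\ge2$ and $p\ge\log n$.

The coupling in \eqref{eachp} depends on $p$, and we next remove this dependence. Let $\bar\xi,Z\in\mathbb R^{n-1}$ be the vectors of values of $\xi$ and $\sqrt nK$ at the points $i/n$, $0<i<n$. Let $A^r$ be the closed $r$-neighbourhood of a closed set $A$ in the maximum norm $|\cdot|$. The coordinates of $Z$ have variance at most $Cn$. With $\Phi$ the standard normal distribution function, the Gaussian isoperimetric inequality therefore shows that $\PP\{Z\in A\}\ge\beta$ implies
\begin{equation}\label{iso}
\PP\{Z\in A^1\}\ge\Phi\bigl(\Phi^{-1}(\beta)+cn^{-1/2}\bigr)\ge\beta+cn^{-1/2}\min(\beta,1-\beta).
\end{equation}
Let $0<\alpha<1$ and $\bar\alpha=\min(\alpha,1-\alpha)$. Use \eqref{eachp} with $p=\log(C'n/\bar\alpha)$, and then \eqref{iso}. For large $C'$ the gain in \eqref{iso} exceeds the loss $Ce^{-p}$. Hence
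\begin{equation}\label{sets}
\PP\{\bar\xi\in A\}\ge\alpha\quad\Longrightarrow\quad\PP\{Z\in A^{r(\alpha)}\}\ge\alpha,\qquad r(\alpha)=C_4\log(n/\bar\alpha).
\end{equation}

Put $\theta=1/(2C_4)$. By Kantorovich duality \cite[Theorem 1.3]{Vil}, the minimum of $\E e^{\theta|\bar\xi-Z|}$ over all couplings equals the supremum of $\E f(\bar\xi)-\E g(Z)$ over bounded continuous $f,g$ with $f(w)-g(z)\le e^{\theta|w-z|}$. For such a pair let $f^*(\alpha)=\max\{t:\PP\{f(\bar\xi)\ge t\}\ge\alpha\}$, and define $g^*$ from $g(Z)$ in the same way. Applying \eqref{sets} to $A=\{f\ge f^*(\alpha)\}$ gives $g^*(\alpha)\ge f^*(\alpha)-e^{\theta r(\alpha)}$. Therefore
\[
\E f(\bar\xi)-\E g(Z)=\int_0^1(f^*-g^*)\,d\alpha\le\int_0^1\sqrt{n/\bar\alpha}\,d\alpha\le3\sqrt n .
\]
So there is a single coupling with $\E e^{\theta|\bar\xi-Z|}\le3\sqrt n$.

Enlarge the original probability space by one independent uniform variable for each $n$. Use it to sample $Z$ given $\bar\xi$ according to this coupling, and then to sample a copy $\sqrt nK_n$ of $\sqrt nK$ given its values $Z$. As $F_n$ is monotone,
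\[
\|\xi-\sqrt nK_n\|_*\le|\bar\xi-Z|+1+\sqrt n\sup_{|s-t|\le1/n}|K_n(s)-K_n(t)| .
\]
Markov's inequality and \eqref{osc} give \eqref{kmt}, and \eqref{as} follows by the Borel--Cantelli lemma.

\bigskip
It remains to prove part (ii). We show that the short increments of $\xi$ are asymmetric, which no mean zero Gaussian process can imitate. For a small constant $\beta>0$ put
\[
r=\lfloor\beta\log n\rfloor,\qquad l=\lfloor n/(2r)\rfloor,\qquad h=1/(16l).
\]
By \eqref{schatte}, for large $n$ the first $n$ points contain, up to rotations by at most $1/n$, a family of $r$ independent stationary walks of length $l$. Let $\nu_i(y)$ be the number of points of the $i$-th walk in $(y,y+h]$. Put
\[
A_0=[1/4,1/2],\qquad A_i=\{y\in A_{i-1}:\nu_i(y)\ge1\}.
\]
Condition \eqref{cramer} gives $\mathrm{Var}\sum_{k=1}^lg(Y_k)\le Cl\|g\|_2^2$ for $g\in L^2$. We use this bound twice.

First take $g=\one_{A_{i-1}}*\one_{(0,h]}$, for which $\|g\|_2^2\le h^2|A_{i-1}|$. Given the earlier walks, $\int_{A_{i-1}}\nu_i$ has mean $|A_{i-1}|/16$ and variance at most $C|A_{i-1}|/l$. If $|A_{i-1}|\ge n^{-1/2}$, this integral is thus at least $|A_{i-1}|/32$, except with conditional probability $C\sqrt n/l$.

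Second, $\E\nu_i(y)^2\le C_5$ for some $C_5\ge1$. Put $\pi_i=|A_{i-1}|^{-1}\int_{A_{i-1}}\nu_i^2$, with $\pi_i=1$ if $|A_{i-1}|=0$. The conditional mean of $\pi_i$ is at most $C_5$. So $\pi_1\cdots\pi_i\le(2C_5)^r$ for all $i\le r$, except with probability $r2^{-r}$.

Outside these exceptional events, the Cauchy--Schwarz inequality gives $|A_i|\ge2^{-10}|A_{i-1}|/\pi_i$ as long as $|A_{i-1}|\ge n^{-1/2}$. For small $\beta$ and large $n$, induction yields
\[
|A_i|\ge\tfrac14(2^{11}C_5)^{-r}\ge n^{-1/2}\qquad(i\le r).
\]
Thus $A_r\ne\emptyset$ with probability tending to $1$. Since $nh\sim r/8$, some interval with rational endpoints and length at most $r/(4n)$ then contains $r$ of the original points. The increment of $\xi$ over this interval is at least $3r/4$. On the other hand, its increment over every such interval is at least $-r/4$.

If in addition $\|\xi-\sqrt nK_n\|_*\le r/10$, then $K_n$ has the following property: all increments of $\sqrt nK_n$ over such intervals exceed $-r/2$, and at least one exceeds $r/2$. The processes $K_n$ and $-K_n$ have the same law, and they cannot have this property simultaneously. Its probability is therefore at most $1/2$, which proves (ii). \qed

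\end{document}
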